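# Optimal Competitive Ratios for Targeted Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset search problem, one is given the essential graph of a hidden causal DAG on $n$ nodes and must orient a set of $t$ target edges using few interventions. The benchmark is the subset verification number, which is the cost paid by someone who already knows the DAG. For single-node interventions, the best known competitive ratio is $O(\log n\cdot\log\omega)$, where $\omega$ is the clique number, and the best known lower bound is $\Omega(\log n)$. We close this gap for every intervention size. When an intervention may contain up to $k$ nodes, the optimal randomized ratio is $\Theta(\log(2n/k)+\log\log n)$, and it is attained in polynomial time. This is new even for recovering the whole graph, where the best known ratio was $O(\log n\cdot\log k)$. With only $r\le\log t$ rounds of adaptivity we obtain the ratio $O(r\,t^{1/r})$, which is optimal for single-node interventions. Our main tool is a version of the balanced clique tree partitioning of Choo and Shiragur that spends a constant number of interventions per part instead of a whole clique.

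## 1 Introduction

Observational data determines a causal DAG only up to Markov equivalence, and the remaining edge directions must be found by experiment. Often only some of these directions matter. A biologist studying one disease may care about the edges among a few genes in a large regulatory network. Choo and Shiragur [CS23a] formalized this task as *subset search*.

An algorithm for this task should be compared with the cheapest set of interventions that orients the targets in the true graph. This benchmark is demanding. Orienting a whole clique takes interventions on about half of its vertices, so an algorithm that recovers the whole graph can afford to intervene on entire clique separators. In subset search, a single intervention may suffice however large the cliques are. No deterministic algorithm has a sublinear competitive ratio [CS23a]. Shiragur, Zhang and Uhler [SZU23] obtained the randomized ratio $O(\log n\cdot\log\omega)$ by running a binary search inside each clique separator. This can be as large as $\log^2 n$, whereas the known lower bound is $\Omega(\log n)$.

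We determine the optimal ratio using an idea developed for a different purpose. To recover the whole graph in few rounds, Choo and Shiragur [CS23b] cut a clique tree into many balanced parts at once and charge each round to the verification number. We show that the separating cliques in such a partition can be replaced by a constant number of vertices per part. These vertices are chosen without any interventions, so the inner binary search is no longer needed.

**Problem setup.** We are given the essential graph $\mathcal E(G^*)$ of a DAG $G^*$ on $n$ nodes, a set $T$ of $t\ge2$ undirected edges of $\mathcal E(G^*)$, and a size bound $k$. An algorithm performs interventions on sets of at most $k$ nodes until every edge of $T$ is oriented. Interventions with $k=1$ are *atomic*. An algorithm is *$r$-adaptive* if it submits its interventions in at most $r$ batches. The DAG $G^*$ is fixed before the algorithm tosses its coins, and the algorithm must always succeed.

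The *subset verification number* $\nu_k=\nu_k(G^*,T)$ is the least number of interventions of size at most $k$ that orient $T$ in $G^*$. An algorithm has *competitive ratio* $\alpha$ if its expected number of interventions is at most $\alpha\nu_k$ on every instance.

### 1.1 Contributions

We assume causal sufficiency, faithfulness and ideal interventions, as do the works above. Throughout, $\rho=\min\{r,\lfloor\log t\rfloor\}$.

**Theorem 1 (Upper bound).** *For all $r,k\ge1$, there is a randomized polynomial time $r$-adaptive algorithm for subset search that performs $O(\rho\,t^{1/\rho}\cdot\nu_k)$ interventions in expectation.*

With $r=\lfloor\log t\rfloor$, the ratio is $O(\log t)\subseteq O(\log n)$. It depends only on the number of targets, and not on the size of the surrounding graph. For atomic interventions the whole trade-off is optimal.

**Theorem 2 (Atomic worst case).** *Let $k=1$, and consider randomized $r$-adaptive algorithms.*

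*(a) For all $r$ and $t$, the competitive ratio is $\Omega(\rho\,t^{1/\rho})$.*

*(b) For every even $r\ge4$ and infinitely many $n$, the competitive ratio is $\Omega(n^{2/(r+2)}/r)$.*

The whole graph can be recovered with ratio $O(r\,n^{1/r})$ [CS23b]. Part (b) shows that this bound does not extend to subset search, so $t$ cannot be replaced by $n$ in Theorem 1. Asymptotically, subset search needs twice as many rounds to reach the same exponent of $n$.

When interventions are large, the ratio drops below $\log n$.

**Theorem 3 (Optimal ratio for bounded size interventions).** *Let $n\ge4$, $1\le k\le n$ and $\Lambda=\log(2n/k)+\log\log n$. There is a randomized polynomial time algorithm for subset search with competitive ratio $O(\Lambda)$. Every randomized algorithm has ratio $\Omega(\Lambda)$, even when all edges are targets.*

We also improve the source finding routine on which [SZU23] base their algorithm for causal mean matching. Their routine uses $O(\log n\cdot\log\omega)$ interventions.

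**Corollary 4 (Source finding).** *Given a set $Y$ of at least two nodes, a source of $G^*[Y]$ can be found with $O(\log|Y|)$ atomic interventions in expectation.*

### 1.2 Outline

Section 2 gives preliminaries and related work. Section 3 treats cliques and trees, which each need only one of our two ingredients. Section 4 combines the ingredients and proves Theorem 1, and Section 5 lists open questions. The remaining results are proved in the appendix.

## 2 Preliminaries

Logarithms are to base 2, and $\ln$ is the natural logarithm.

### 2.1 Graph notations

For a vertex set $B$, let $N(B)$ be the set of vertices outside $B$ that have a neighbor in $B$, and let $N[B]=B\cup N(B)$. A set is *connected* if it induces a connected subgraph. An edge *lies in* $B$ if both its endpoints do. A *block* is a connected set $B$ such that $N(B)$ is a clique, possibly empty.

### 2.2 Chordal graphs

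An orientation of a graph is *moral* if it is acyclic and the parents of every vertex form a clique. A chordal graph has a moral orientation in which any prescribed vertex is a source, and one can be computed by maximum cardinality search [BP93]. In particular, each edge takes both directions among the moral orientations.

Given a moral orientation, write $x\le y$ if there is a directed path, possibly of length zero, from $x$ to $y$. Let $\mathrm{Pa}(x)$ and $\mathrm{Des}(x)$ be the parents and the proper descendants of $x$. Square brackets indicate that $x$ is included. The following facts are standard.

**Lemma 5.** *Every moral orientation has these properties.*

*(a) The order $\le$ is the ancestor order of a rooted spanning forest, the Hasse forest. If $p\to q$ and $p<x\le q$, then $p\to x$.*

*(b) $\mathrm{Des}[x]$ is a block, and its neighborhood is $\mathrm{Pa}(x)$.*

*(c) Every connected set has a least element.*

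*(d) If a connected set $B$ avoids $\mathrm{Pa}[x]$ and contains or is adjacent to a vertex of $\mathrm{Des}[x]$, then $B\subseteq\mathrm{Des}(x)$.*

*(e) All edges of an induced path point away from its least vertex.*

*(f) Let $C,C'$ be disjoint connected sets with no edge between them. If $a\in C$, $b\in C'$ and $a\le b$, then $g\le b$ for every $g\in N(C)\cap N(C')$.*

*Proof.* If $q$ has parents, they form a clique, so one of them, $q'$, has all the others as parents. Make $q'$ the forest parent of $q$. Induction gives (a).

For (b), a neighbor $y$ of $\mathrm{Des}[x]$ has an arc to some $q\ge x$. Both $x$ and $y$ are ancestors of $q$, so $y<x$, and $y\to x$ by (a). Thus a connected set can leave $\mathrm{Des}[x]$ only through $\mathrm{Pa}(x)$. This gives (d), and it gives (c) when $x$ is a minimal element of the set.

Two consecutive edges of an induced path cannot both point to their common vertex, which gives (e). For (f), join a shortest $a$–$g$ path in $C\cup\{g\}$ to a shortest $g$–$b$ path in $C'\cup\{g\}$. The result is induced, so (e) gives $g\le a$ or $g\le b$. ∎

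### 2.3 Causal graph basics

Let $G$ be the graph formed by all nodes and all undirected edges of $\mathcal E(G^*)$. We use the following known facts [AMP97, HB12, HB14].

- The graph $G$ is chordal. The DAGs Markov equivalent to $G^*$ are obtained by keeping the arcs of $\mathcal E(G^*)$ and choosing any moral orientation of $G$.
- An intervention on a set reveals the directions of the edges that it *cuts*, meaning those with exactly one endpoint in the set. An edge is *oriented* if it has the same direction in all moral orientations that agree with the revealed directions.
- The resulting partially directed graph has no partially directed cycle. It can be computed in polynomial time with the rules of [Mee95].

From now on $\le$, $\mathrm{Pa}$, $\mathrm{Des}$ and arrows refer to the true orientation of $G$.

For an arc $e=u\to v$, let $W(e)$ be the component containing $u$ in $G-(N[v]\setminus\{u\})$, and let $w(e)$ be the least vertex of $W(e)$. The *interval* of $e$ is
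$$I(e)=\{x: w(e)\le x\le v\}.$$
It is a path of the Hasse forest containing $u$ and $v$. Take a shortest path from $w(e)$ to $u$ inside $W(e)$ and append $v$. We call this the *approach path* of $e$. It is induced, and so it is directed by Lemma 5(e).

Choo and Shiragur [CS23a] showed that the atomic interventions orienting an arc form a path of the Hasse forest. We need an explicit form of their result, so we include a proof. An intervention *splits* a set if it contains some but not all of that set.

**Lemma 6.** *An edge $e$ is oriented if and only if some performed intervention splits $I(e)$. If none does, then no edge lying in $I(e)$ is oriented.*

*Proof.* Suppose $I(e)$ is split, so that some forest edge $x\to y$ of $I(e)$ is cut. The approach path has an arc $p\to q$ with $p\le x<y\le q$. This arc is oriented: either it equals $x\to y$, or leaving it unoriented would close a partially directed cycle with the forest path from $p$ to $q$. The approach path is induced, so all its later arcs are forced, including $e$.

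Now suppose that $I=I(e)$ is not split, and let $w=w(e)$. A parent of $w$ is adjacent to $W(e)$ but is not in it, so it is adjacent to the head of $e$. By Lemma 5(a), it is a parent of every vertex of $I$. By Lemma 5(a) again, the vertices of $I$ have no other parents outside $I$. Some topological order starts with the proper ancestors of $w$, followed by $I$. Hence replacing the orientation of $G[I]$ by any moral orientation of $G[I]$ gives a moral orientation of $G$. No cut edge changes, so every edge in $I$ is unoriented. ∎

The union of an optimal verifying set is therefore a set $Z$ with
$$|Z|\le k\nu_k\qquad\text{and}\qquad Z\cap I(e)\neq\emptyset\ \text{ for all } e\in T. \tag{1}$$

The next lemma describes how an interval enters a block.

**Lemma 7.** *Let $e=u\to v$ and $z\in I(e)$.*

*(a) Suppose $e$ lies in a block $B$ that avoids $\mathrm{Pa}[z]$. Then $B\subseteq\mathrm{Des}(z)$, and the approach path contains a vertex of $N(B)\setminus N[v]$. Every $y\in N(B)\setminus N[v]$ satisfies $y\ge w(e)$ and is comparable with $z$.*

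*(b) If $u,v\notin\mathrm{Pa}[z]$, then $\mathrm{Pa}[z]\setminus N[v]\subseteq I(e)$.*

*Proof.* (a) Lemma 5(d) gives $B\subseteq\mathrm{Des}(z)$. Since $w(e)\le z$, the approach path starts outside $B$, so it contains some $p\in N(B)$. As $p\ne u,v$, we have $p\in W(e)\setminus N[v]$. Since $N(B)$ is a clique, all of $N(B)\setminus N[v]$ belongs to $W(e)$. Finally, $N(B)\subseteq\mathrm{Des}[z]\cup\mathrm{Pa}(z)$.

(b) By Lemma 5(d), $z<u$. Let $c$ be the forest child of $z$ with $c\le u$, and apply (a) to $B=\mathrm{Des}[c]$. Since $N(B)\subseteq\mathrm{Pa}[z]$, the set $W(e)$ contains a vertex of the clique $\mathrm{Pa}[z]\setminus N[v]$, and hence all of it. Each vertex $y$ of this clique thus satisfies $w(e)\le y\le z\le v$. ∎

### 2.4 Related work

**Recovering the whole graph.** The verification number was used as a benchmark in [SMG+20]. For general graphs, [CSB22] gave deterministic algorithms with ratio $O(\log n)$ for $k=1$ and $O(\log n\cdot\log k)$ for $k>1$, and noted the $\Omega(\log n)$ lower bound on paths for $k=1$. These guarantees were extended to $r$ rounds in [CS23b]. Hu, Li and Vetta [HLV14] showed that $\Theta(\log\log n)$ randomized interventions of unbounded size are necessary and sufficient, and [SKDV15] adapted their method to bounded size interventions on cliques. Theorem 3 interpolates between the cases $k=1$ and $k=n$. Its $\log\log n$ terms follow the method of [HLV14].

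**Subset search.** The interval description of verifying sets is due to [CS23a]. Their linear lower bound uses an adversary who chooses $G^*$ while watching the algorithm, so it does not apply to randomized algorithms on a fixed $G^*$. Random search within a clique was used for subset search in [SZU23]. We know of no earlier nontrivial guarantee against $\nu_k(G^*,T)$ for general targets with large $k$ or with few rounds.

## 3 Warmup: Cliques and Trees

Fix a vertex $z$ and let $F=\{e\in T:z\in I(e)\}$. These are the targets that an intervention on $z$ would orient. A vertex set $S$ *misses* $e\in F$ if $S\cap I(e)=\emptyset$.

Given $\theta\ge1$, we want a random set $S$ of expected size $O(t/\theta)$ that misses only $O(\theta)$ targets of $F$ in expectation. The set must be chosen without knowing $z$ or the orientation. By (1), atomic interventions on $S$ then leave $O(\theta\nu_1)$ targets unoriented in expectation.

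A *sample* contains each target independently with probability $1/\theta$. In any fixed list of targets, the expected number of entries before the first sampled one is at most $\theta$. If nothing in the list is sampled, all its entries count.

### 3.1 Cliques

When $G$ is a clique, sampling is enough. We state this in a form that applies to every $G$.

**Lemma 8.** *Let $Q$ be a clique, and suppose $S$ contains the endpoints of a sample. In expectation, $S$ misses at most $2\theta$ targets of $F$ that have an endpoint in $Q$.*

*Proof.* For each such $e$, fix an endpoint $y(e)\in Q$. Both $y(e)$ and $z$ are in $I(e)$, so they are comparable. List the targets with $y(e)\le z$ in decreasing order of $y(e)$. List the others separately, in increasing order. If $f$ is the first sampled target of a list and $e$ is $f$ or comes later, then $y(f)$ lies between $z$ and $y(e)$. Hence $y(f)\in I(e)$. ∎

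### 3.2 Trees

When $G$ is a tree, partitioning is enough. The following is a weighted form of the balanced partitioning of [CS23b].

**Lemma 9.** *Given a rooted forest on the vertices of $G$, one can find at most $2t/\theta$ vertices whose removal from the forest leaves components that are each incident to at most $\theta$ targets.*

*Proof.* Weight each vertex by its number of incident targets, so the total weight is $2t$. While some vertex has a remaining subtree of weight more than $\theta$, select a lowest such vertex and delete its subtree. Each step deletes weight more than $\theta$. Every component left by the selected vertices has weight at most $\theta$. ∎

If $G$ is a tree, root it arbitrarily and let $S$ be the set given by Lemma 9. The interval of a missed target is a path through $z$ that avoids $S$. All missed targets therefore lie in one component of $G-S$, and there are at most $\theta$ of them.

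## 4 Full generality

In a general chordal graph, a balanced partition is cut along cliques, and we cannot afford to intervene on them. We replace each of these cliques by at most one *gate* vertex, and we add a few *witnesses* for every sampled target. We call the resulting set a net, by analogy with $\varepsilon$-nets [HW87].

**Theorem 10 (Nets).** *Given $G$, a set $T$ of its edges and $\theta\ge1$, Algorithm 1 computes in polynomial time a random set $S$ with $\mathbb E|S|\le14|T|/\theta$. For every moral orientation of $G$ and every vertex $z$,*
$$\mathbb E\,\bigl|\{e\in T: z\in I(e),\ I(e)\cap S=\emptyset\}\bigr|\le80\,\theta .$$

### 4.1 Constructing the net

Compute any moral orientation of $G$ and call it the *reference orientation*. Write $\preceq$ for its order, $V_x$ for the set of $y$ with $x\preceq y$, and $K_x$ for $x$ together with its reference parents. Lemma 5 applies to this orientation too. Thus $V_x$ is a block with neighborhood $K_x\setminus\{x\}$, and the reference Hasse forest with bags $K_x$ is a clique tree of each component, possibly with non-maximal bags.

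In Sections 4.1 and 4.2, the words *above*, *below*, *highest*, *lowest*, *child* and *subtree* refer to the reference forest. We say that $x$ is above $y$ if $x\preceq y$, allowing equality.

**Marks.** Apply Lemma 9 to the reference forest and mark the resulting set $M_0$. The *trunk* consists of all vertices above a vertex of $M_0$. Whenever a vertex has at least two children in the trunk, mark it and those children. Finally, mark all roots.

The trunk has at most $|M_0|$ leaves. It thus has at most $|M_0|$ branching vertices, which together have at most $2|M_0|$ trunk children. So there are at most $8|T|/\theta$ marks other than roots.

A *piece* is a component of the reference forest after the marks are deleted. The marks have three properties.

- **(M1)** Each piece is incident to at most $\theta$ targets.
- **(M2)** If two children of $h$ have marks in their subtrees, then $h$ and both children are marked.
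- **(M3)** If $c$ is unmarked and $V_c$ contains a mark, then $V_c$ has a unique highest mark $m'$, and $V_c\setminus V_{m'}$ is contained in the piece of $c$.

The first two hold by construction. By (M2), the lowest common ancestor of two marks in one tree is a mark, which gives (M3).

**Cells.** Let $U$ be the union of the bags $K_m$ over all marks $m$. A block is *free* if it avoids $U$. Every vertex of $U$ is above a mark, so a subtree without marks is a free block.

Start with $X=U$. While some component $B$ of $G-X$ has two nonadjacent neighbors, add to $X$ the interior of a shortest path between them through $B$. This computes the monophonic convex hull of $U$ [FJ86]. The components of the final graph $G-X$ are the *cells*. They are free blocks, and a clique meets at most one of them.

**Lemma 11.** *Every free block is contained in a cell. Each cell is incident to at most $\theta$ targets.*

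*Proof.* An induced path with both ends outside a block $C$ cannot enter $C$, since it would then contain two nonconsecutive vertices of the clique $N(C)$. So $X$ never meets a free block.

Let $a\prec b$ be adjacent vertices of a cell. If a mark $m$ satisfied $a\preceq m\preceq b$, then Lemma 5(a) would give $a\in K_m\subseteq U$. Hence $a$ and $b$ are in the same piece. The whole cell is then in one piece, and (M1) applies. ∎

**Gates.** Let $m$ be a mark other than a root, and let $m^-$ be the nearest mark strictly above it. Suppose that the clique $K_{m^-}\setminus N[V_m]$ is nonempty, and let $D$ be the component of $G-N[V_m]$ that contains it. Then $N(D)$ is a nonempty subset of the clique $N(V_m)$. We make the lowest vertex of $N(D)$ a *gate*. There are at most $8|T|/\theta$ gates.

Gates are defined from consecutive marks, but they also serve marks that are far apart.

**Lemma 12.** *Let $m$ be a mark. Let $D$ be a component of $G-N[V_m]$ that meets $U$ and contains a vertex above $m$. Then the lowest vertex $g$ of $N(D)$ is a gate. Moreover, $D$ avoids $N[V_x]$, where $x$ is the child of $g$ that is above $m$.*

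*Proof.* Since $g\in N(V_m)$, we have $g\prec m$, so $x$ exists. The connected set $V_x$ avoids $N(D)$ by the choice of $g$, and it contains $m\notin D$. It therefore avoids $D$ as well, which proves the last claim.

Let $m_2$ be the highest mark with $x\preceq m_2\preceq m$, and let $m_1=m_2^-$. Then $m_1$ is the lowest mark above $g$. Since $N[V_m]\subseteq N[V_{m_2}]\subseteq N[V_x]$, the set $D$ is also a component of $G-N[V_{m_2}]$. It remains to show that $D$ meets $K_{m_1}$.

Let $d$ be the highest vertex of $D$, and choose a mark $m^*$ whose bag meets $D$. Then $d$ is above both $m$ and $m^*$. Also $m^*\notin V_x$, because $D$ avoids $N[V_x]$. The lowest common ancestor of $m$ and $m^*$ is thus a mark below $d$ and above $g$. Hence $d\preceq m_1$.

The set $D$ is adjacent to $g\in V_{m_1}$. If it avoided $K_{m_1}$, Lemma 5(d) would give $D\subseteq V_{m_1}\setminus\{m_1\}$, contradicting $d\preceq m_1$. ∎

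**Witnesses.** Let $e$ be a target, and let $m(e)$ be the lowest mark such that $e$ lies in $V_{m(e)}$. For each endpoint $v$ of $e$, define the following vertices whenever they exist.

- If $e$ lies in a cell $B$, the *near witness* is an arbitrary fixed vertex of $N(B)\setminus N[v]$.
- The *far witness* is the highest vertex of $N(V_{m(e)})\setminus N[v]$.

The algorithm takes witnesses for both endpoints. The analysis uses only those for the true head of $e$.

> **Algorithm 1:** $\mathrm{Net}(T,\theta)$
>
> 1. Compute the reference orientation, marks, cells and gates.
> 2. Draw two independent samples $R_1,R_2\subseteq T$.
> 3. Return the set $S$ consisting of all gates, the endpoints and near witnesses of $R_1$, and the far witnesses of $R_2$.

The algorithm runs in polynomial time, and $\mathbb E|S|\le(8+4+2)|T|/\theta$.

### 4.2 Analyzing the net

Fix the true orientation and a vertex $z$, and define $F$ and missed targets as in Section 3. Let $P=\mathrm{Pa}[z]$, and let $\pi$ be the lowest vertex of the clique $P$. We bound the number of missed targets in three kinds of families. We then show that five such families cover every missed target.

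First we extend Lemma 8 from endpoints to witnesses. A witness need not belong to the interval of its target, and this creates an exception.

**Lemma 13.** *Let $Q$ be a clique, $A\subseteq F$ a fixed family, and $R$ a sample. Suppose each $e=u\to v$ in $A$ is assigned a block $B(e)$ that contains $e$ and avoids $P$, together with a vertex $y(e)\in(Q\cap N(B(e)))\setminus N[v]$. Suppose that $y(e)\in S$ whenever $e\in R$.*

*Then $R$ determines a vertex $y^*\in Q\cap S\cap\mathrm{Des}(z)$, possibly undefined, with the following property. Apart from at most $2\theta$ targets in expectation, $e\in A$ is missed only if $y^*$ is defined and $B(e)$ meets $\mathrm{Pa}[y^*]$.*

*Proof.* By Lemma 7(a), $y(e)\ge w(e)$ and $y(e)$ is comparable with $z$. Form the two lists of Lemma 8. In each list, discard the entries before the first sampled one.

Let $f$ be the first sampled target in the list with $y(e)\le z$. Every remaining $e$ in that list has $w(e)\le y(e)\le y(f)\le z$, so it is not missed.

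Let $y^*$ be the assigned vertex of the first sampled target in the other list. For every remaining $e=u\to v$ in that list, $B(e)$ is adjacent to $y(e)\in\mathrm{Des}[y^*]$. If $B(e)$ avoids $\mathrm{Pa}[y^*]$, then Lemma 5(d) gives $z<y^*<v$, so $e$ is not missed. ∎

For a clique $Q$, let $\mathrm{Near}(Q)$ consist of the targets in $F$ that have an endpoint in $Q$ or lie in a free block $C$ with $N(C)\subseteq Q$.

**Lemma 14.** *In expectation, at most $7\theta$ targets of $\mathrm{Near}(Q)$ are missed. This also holds conditionally on any outcome of $R_2$.*

*Proof.* Targets with an endpoint in $Q$ contribute at most $2\theta$ by Lemma 8. Every other target lies in a free block $C$ with $N(C)\subseteq Q$, and $C$ is contained in a cell $B$. At most two cells meet $P\cup Q$, and they contribute at most $2\theta$.

If $B$ avoids $P\cup Q$, then $B=C$, since $B$ is connected and avoids $N(C)$. The near witness then exists by Lemma 7(a) and belongs to $Q$. Apply Lemma 13 with the sample $R_1$. It leaves $2\theta$ targets in expectation, together with those in a cell meeting the clique $\mathrm{Pa}[y^*]$. There is at most one such cell, and it contributes at most $\theta$. Only the randomness of $R_1$ was used. ∎

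For a clique $Q$, let $\mathrm{Far}(Q)$ consist of the targets in $F$ that lie in a subtree $V_c$, where $c$ is a mark and $V_c$ is a component of $G-Q$ that avoids $P$.

**Lemma 15.** *In expectation, at most $10\theta$ targets of $\mathrm{Far}(Q)$ are missed.*

*Proof.* Let $e=u\to v$ lie in such a subtree $V_c$, and put $m=m(e)$. Then $V_m\subseteq V_c$. By Lemma 7(a), $V_c\subseteq\mathrm{Des}(z)$ and the far witness $y(e)$ exists. It belongs either to $V_c$ or to $N(V_c)\subseteq Q$.

*Step 1: if $y(e)\in V_c$, then $I(e)$ contains a gate.* Since $y(e)$ is the highest vertex of $N(V_m)\setminus N[v]$, we have
$$N(V_m)\setminus N[v]\subseteq V_c. \tag{2}$$
By Lemma 7(a), the approach path of $e$ contains a vertex $p\in N(V_c)\setminus N[v]$. By (2), $p\notin N[V_m]$. Let $D$ be the component of $G-N[V_m]$ containing $p$. The vertex $p$ is above $m$ and belongs to $K_c\subseteq U$. So the lowest vertex $g$ of $N(D)$ is a gate, by Lemma 12.

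On its way from $p$ to $u$, the approach path visits some $y'\in N(D)\subseteq N(V_m)$. Since $y'\ne u,v$, we have $y'\notin N[v]$, so $y'\in V_c$ by (2). As $g$ is below $y'$, it is also in $V_c$, and thus $z<g$. Lemma 5(f), applied to $p\in D$ and $v\in V_m$, gives $g\le v$. Hence $g\in I(e)$.

*Step 2: sampling the far witnesses.* Apply Lemma 13 to the targets with $y(e)\in Q$, using the blocks $V_{m(e)}$ and the sample $R_2$. At an expected cost of $2\theta$, it remains to count the missed targets for which $V_{m(e)}$ meets the clique $Q'=\mathrm{Pa}[y^*]$. This clique depends only on $R_2$, so Lemma 14 applies to it. It suffices to show that all but $\theta$ of these targets belong to $\mathrm{Near}(Q')$.

*Step 3: the remaining targets.* Let $e=u\to v$ be one of them, and again put $m=m(e)$. Since $y^*\in S$, $z<y^*$ and $e$ is missed, neither endpoint of $e$ is in $\mathrm{Des}[y^*]$.

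Let $q$ be the lowest vertex of $Q'$. Since $Q'$ meets $V_m$, we have $q\in V_m$. The vertex $y^*\in Q$ is outside $V_m$ and is adjacent to $q$, so $y^*\prec m\preceq q$. By Lemma 5(a),
$$y^*\in K_h\quad\text{whenever } m\preceq h\preceq q. \tag{3}$$

Let $a$ be the higher endpoint of $e$. If $a\preceq q$, then $a$ is adjacent to $y^*$ by (3). Hence $a\in Q'$ and $e\in\mathrm{Near}(Q')$.

Otherwise, let $h$ be the lowest common ancestor of $a$ and $q$, and let $b$ be the child of $h$ that is above $a$. Then $m\preceq h$, the target $e$ lies in $V_b$, and $V_b$ avoids $Q'$. Since $v\notin\mathrm{Des}(y^*)$, Lemma 5(d) shows that $N(V_b)$ avoids $\mathrm{Des}[y^*]$. But $N(V_b)$ is contained in the clique $K_h$, which contains $y^*$ by (3). Therefore $N(V_b)\subseteq Q'$. If $V_b$ has no marks, it is a free block and $e\in\mathrm{Near}(Q')$.

Suppose finally that $V_b$ contains a mark. By the definition of $m(e)$, the forest path from $b$ to $a$ has no marks, so $a$ is in the piece of $b$. Since $b$ is unmarked, (M2) shows that it is the only child of $h$ with a mark in its subtree. So $h$ is the lowest vertex above $q$ whose subtree contains a mark. It follows that $h$ and $b$ are determined by $q$ alone. All targets in this last case are incident to one piece, so there are at most $\theta$ of them.

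The total is $2\theta+7\theta+\theta$. ∎

For a vertex $h$, let $\mathrm{Fan}(h)$ consist of the targets in $F$ that lie in a subtree $V_c$, where $c$ is a child of $h$ and no mark of $V_c$ is above $\pi$.

**Lemma 16.** *In expectation, at most $28\theta$ targets of $\mathrm{Fan}(h)$ are missed.*

*Proof.* All of $P$ is above $\pi$, so the subtree of any mark in such a $V_c$ avoids $P$. If $V_c$ has no marks, its targets are in $\mathrm{Near}(K_h)$. If $c$ is marked, they are in $\mathrm{Far}(K_h)$.

By (M2), at most one child $c$ remains. Let $m'$ be the highest mark of $V_c$. By (M3), each target of $F$ in $V_c$ is incident to the piece of $c$ or belongs to $\mathrm{Far}(N(V_{m'}))$. The total is $(7+10+1+10)\theta$. ∎

*Proof of Theorem 10.* Let $m$ be the lowest mark above $\pi$, and note that $P\subseteq N[V_m]$. Let $g^*$ be the lowest gate in $P$, if there is one. Neither vertex depends on the samples. We claim that every missed target belongs to
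$$\mathrm{Near}(K_m)\cup\mathrm{Far}(K_m)\cup\mathrm{Fan}(m)\cup\mathrm{Near}(K_{g^*})\cup\mathrm{Fan}(g^*),$$
where the last two families are omitted if $g^*$ does not exist. Lemmas 14–16 then give the bound $(7+10+28+7+28)\theta=80\theta$.

Let $e=u\to v$ be missed. We may assume that it has no endpoint in $K_m$. If it has an endpoint in $V_m$, then it lies in the subtree of a child of $m$, and $e\in\mathrm{Fan}(m)$.

Otherwise $e$ lies in a component $D$ of $G-N[V_m]$. The set $D$ is a block that avoids $P$, and it is also a component of $G-K_m$. If $D$ avoids $U$, then $e\in\mathrm{Near}(K_m)$. So assume that $D$ meets $U$, and let $d$ be its highest vertex.

*Case 1: $d$ is not above $m$.* Then $V_d$ avoids $K_m$, so $D=V_d$. This subtree meets $U$, so it contains a mark. The vertices $d$ and $m$ are both in the connected component of $z$, so $d$ is not a root. Its forest parent belongs to $N(D)\subseteq N(V_m)$ and is thus strictly above $m$. That parent has two children with marks in their subtrees. By (M2), $d$ is marked, and $e\in\mathrm{Far}(K_m)$.

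*Case 2: $d$ is above $m$.* By Lemma 12, the lowest vertex $g$ of $N(D)$ is a gate. Since $\pi\in V_m$ and $\pi\le z\le v$, Lemma 5(f) gives $g\le v$. As $e$ is missed, $g<z$. Now $g$ is adjacent to $D\subseteq\mathrm{Des}(z)$, so $g\in P$. Hence $g^*$ exists and $g\preceq g^*$.

Since $g^*\notin I(e)$, Lemma 7(b) shows that $g^*$ is adjacent to $v$. Thus $g^*\in N(D)$, and so $g^*=g$.

If $e$ has an endpoint in $K_g$, then $e\in\mathrm{Near}(K_g)$. Otherwise, as $v$ is adjacent to $g$, the target $e$ lies in $V_c$ for a child $c$ of $g$. By the last claim of Lemma 12, $c$ is not above $m$. So no vertex of $V_c$ is above $\pi$, and $e\in\mathrm{Fan}(g)$. ∎

### 4.3 The search algorithm

We apply Theorem 10 repeatedly, always to the original graph $G$ and to the targets that are still unoriented. The *load* of a vertex $z$ is the number of unoriented targets $e$ with $z\in I(e)$. By (1),
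$$\mathbb E[\text{number of unoriented targets}]\le k\nu_k\cdot\max_z\mathbb E[\text{load of }z]. \tag{4}$$

For an integer $c\ge1$, the one-round procedure $\mathrm{Shrink}(\theta,c)$ works as follows. Let $T'$ be the unoriented targets, and compute $S=\mathrm{Net}(T',\theta)$. Divide $S$ uniformly at random into $\max\{c,\lceil|S|/k\rceil\}$ parts whose sizes differ by at most one. Intervene on each nonempty part.

**Lemma 17.** *In expectation, $\mathrm{Shrink}(\theta,c)$ performs at most $c+14|T'|/(k\theta)$ interventions, each of size at most $k$. A vertex of load $\lambda$ has expected load at most $80\theta+\lambda/c$ afterwards.*

*Proof.* The cost follows from the bound on $\mathbb E|S|$. Missed targets contribute at most $80\theta$ to the expected load.

Suppose instead that $I(e)$ contains some $x\in S$, and fix another vertex $y\in I(e)$. The part containing $x$ splits $I(e)$ unless it also contains $y$. This part has at most $\lceil|S|/c\rceil-1\le(|S|-1)/c$ other members, so it contains $y$ with probability at most $1/c$. Now apply Lemma 6. ∎

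For the last round we use the standard separating system obtained from a coloring [HB14, KDV17].

**Lemma 18.** *Label the vertices by nonnegative $b$-bit integers having $\beta$ ones in total. One round of at most $b+\beta/k$ interventions of size at most $k$ cuts every edge whose endpoints have different labels.*

*Proof.* For each bit position, divide the vertices with a one in that position into as few groups of size at most $k$ as possible. Intervene on every group. ∎

> **Algorithm 2:** $r$-adaptive subset search
>
> 1. Set $L=t^{1/\rho}$ and $\theta_j=t/L^j$.
> 2. For $j=1,\dots,\rho-1$, run $\mathrm{Shrink}(\theta_j,\lceil2L\rceil)$.
> 3. Greedily color the graph of unoriented targets with labels $0,1,2,\dots$, and apply Lemma 18.

*Proof of Theorem 1.* Algorithm 2 uses $\rho\le r$ rounds. Its last round cuts every remaining target, so it always succeeds.

**Number of interventions.** We claim that after round $j<\rho$, every vertex has expected load at most $160\theta_j$. This holds for $j=0$, since $\theta_0=t$. By Lemma 17 and induction, the expected load after round $j$ is at most
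$$80\theta_j+\frac{160\theta_{j-1}}{2L}=160\theta_j .$$
By (4) and Lemma 17, the expected cost of round $j<\rho$ is at most
$$\lceil2L\rceil+\frac{14\cdot160\,k\nu_k\,\theta_{j-1}}{k\theta_j}=O(L\nu_k).$$

Let $t'$ be the number of targets left for the last round. Since $\theta_{\rho-1}=L$, we have $\mathbb E t'\le160k\nu_kL$. A vertex with greedy label $i$ has at least $i$ previously colored neighbors, so the labels sum to at most $t'$. Lemma 18 thus applies with $\beta\le t'$ and $b\le1+\log t$. The last round has expected cost $O(L\nu_k+\log t)$. Since $\log t=\rho\log L\le\rho L$, the total is $O(\rho L\nu_k)$.

**Running time.** Each round computes one net or one coloring and updates the oriented edges. All of this takes polynomial time. ∎

The algorithm never needs to know $\nu_k$. The number of surviving targets sets the size of the next net.

**Atomic worst case.** Theorem 2(a) holds on a path. For Theorem 2(b), we force the algorithm to search two large cliques one after the other, by making the answer to the first search select the second clique. See Appendix A.1.

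**Bounded size interventions.** For Theorem 3, we first spend $O(\Lambda)$ interventions to bring the logarithm of every expected load down to $O(\Lambda)$. We then halve the load bound in each round. See Appendix A.2.

## 5 Conclusion

The randomized competitive ratio of subset search is $\Theta(\log(2n/k)+\log\log n)$, the same as for recovering the whole graph. The two problems differ when rounds are limited. For atomic interventions and fixed even $r\ge4$, the exponent of $n$ for subset search lies between $2/(r+2)$ and $2/r$, compared with $1/r$ for the whole graph. Its exact value is open.

Our algorithms are randomized. This is unavoidable for general targets, but we do not know whether the whole graph can be recovered deterministically with ratio $O(\log n)$ for every $k$. It would also be useful to construct nets that take node-dependent costs into account, for the benchmark of [CS23c].

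## A Deferred proofs

In each lower bound we draw $G^*$ at random and bound the expected cost of every deterministic algorithm. Averaging over coins gives the same bound for randomized algorithms on some fixed $G^*$.

### A.1 Proof of Theorem 2

**Part (a).** We use the path instance of [CS23b], with a random source in place of their adaptive adversary. Let $G$ be a path on $N=t+1$ vertices with all edges as targets, and choose the source uniformly. Then $\nu_1=1$.

Let $N_j$ be the number of possible sources after the $j$-th nonempty round, with $N_0=N$. A round with $q\ge1$ interventions divides the possible sources into at most $2q+1\le3q$ classes. Given the past, the expectation of $N_{j-1}/N_j$ equals the number of nonempty classes.

If the algorithm uses $R\le r$ nonempty rounds, these ratios have product $N$, so their sum is at least $RN^{1/R}$. The expected cost is therefore at least $\frac13\min_{1\le R\le r}RN^{1/R}$. The function $RN^{1/R}$ is decreasing for $R\le\ln N$ and is always at least $e\ln N$. So the minimum is $\Omega(\rho\,t^{1/\rho})$.

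**Part (b).** Write $r=2a+2$. Let $B$ be a multiple of $4r$, and put $q=B/(4r)$. The graph $G$ consists of:

- a clique $K$ of size $B^a$;
- cliques $Q_1,\dots,Q_B$ of size $B^{a+1}$, each fully joined to $K$, with no edges between them;
- for each $i\le B$ and $y\in K$, a set of $B$ *outer vertices of type $(i,y)$*, each with neighborhood $Q_i\cup(K\setminus\{y\})$.

The targets are the edges between the outer vertices and the cliques $Q_i$. We have $n\le3B^{a+2}$, so $B=\Omega(n^{2/(r+2)})$.

Order $K$ and each $Q_i$ uniformly at random, and choose a uniform index $i^*$, all independently. Let $y^*$ be the last vertex of $K$, and let $x^*$ be the last vertex of $Q_{i^*}$. Orient $G$ according to the order
$$K\setminus\{y^*\},\quad Q_{i^*},\quad y^*,\quad\text{the other }Q_i,\quad\text{the outer vertices}.$$
Every parent set is a clique, so this orientation is moral.

Consider a target $e=u\to v$ with $v$ of type $(i,y)$. If $i=i^*$, then $u\le x^*\le v$. If $i\ne i^*$, then $x^*\le v$, and the path $u,y,x^*$ shows that $x^*\in W(e)$. In both cases $x^*\in I(e)$, so $\nu_1=1$. For each of the $B$ vertices $v$ of type $(i^*,y^*)$, we have $I(x^*\to v)=\{x^*,v\}$. Hence an algorithm that finishes with at most $q$ interventions must intervene on $x^*$.

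Stop the algorithm just before any round that would take its total above $q$. We show that the stopped algorithm intervenes on $x^*$ with probability at most $1/2$.

First consider $j$ rounds of at most $q$ atomic interventions each on a uniformly ordered clique of size $B^j$. Call a vertex a *candidate* if it comes after all vertices intervened on so far. Given the outcomes, the candidates are uniformly ordered. If there are $s\ge B$ candidates, the next round leaves fewer than $s/B$ with probability at most $q\lceil s/B\rceil/s\le2q/B$. Therefore
$$\Pr[\text{the last vertex is intervened on within } j \text{ rounds}]\le 2jq/B. \tag{5}$$

Now run the stopped algorithm also on a second orientation, in which $y^*$ precedes $Q_{i^*}$ and everything else is unchanged. This run is independent of $i^*$, so it touches $Q_{i^*}$ with probability at most $q/B$. By (5), it intervenes on $y^*$ within $a$ rounds with probability at most $2aq/B$.

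The two orientations differ only on the edges between $y^*$ and $Q_{i^*}$. If neither event occurs, the two runs see the same outcomes for $a$ rounds. The true run then avoids $Q_{i^*}$ for $a+1$ rounds. Conditioned on the true run avoiding $Q_{i^*}$ for these rounds, the order on $Q_{i^*}$ is still uniform. By (5), the last $a+1$ rounds reach $x^*$ with probability at most $2(a+1)q/B$.

The total probability is at most $(4a+3)q/B\le1/2$. The expected cost of the original algorithm is thus at least $q/2=B/(8r)$. ∎

### A.2 Proof of Theorem 3

**Upper bound.** Let $p=k/(2n)$ and $d=\lceil p^{-1}\ln(8n)\rceil$, so that $\log d=O(\Lambda)$. The algorithm has four steps.

*Step 1.* Choose a set containing each vertex independently with probability $p$, and intervene on it if its size is at most $k$. Repeat until the graph $H$ of unoriented edges has degeneracy at most $d$.

The chosen set is too large with probability at most $1/2$. Consider a vertex with at least $d$ proper ancestors. The vertex and its $d$ nearest ancestors remain unsplit with probability at most $2(1-p)^d\le1/(4n)$. If they are split, Lemma 6 shows that the vertex has at most $d$ unoriented incoming arcs. So with probability at least $1/4$, a trial leaves all in-degrees in $H$ at most $d$, and the step ends. Its expected cost is at most $4$.

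From now on $H$ is fixed. It has at most $nd$ edges. Compute a proper coloring of $H$ with labels $1,\dots,d+1$. For any vertex set $A$, we can keep these labels on $A$, use the label $0$ elsewhere, and apply Lemma 18. This cuts all edges of $H$ incident to $A$ with
$$O\bigl(\Lambda\,(1+|A|/k)\bigr) \tag{6}$$
interventions.

*Step 2.* Let $\theta_0=nd/k$, and compute a net $S$ with parameter $\theta_0$ for the unoriented targets. Cut all edges of $H$ incident to $S$. Since $\mathbb E|S|\le14k$, the expected cost is $O(\Lambda)$ by (6).

If a target $e$ was unoriented after Step 1, then all forest edges of $I(e)$ are in $H$, by Lemma 6. So $e$ is now oriented whenever $I(e)$ meets $S$. By Theorem 10, every vertex has expected load at most $80\theta_0$.

*Step 3.* For $j=1,\dots,\lfloor\log\theta_0\rfloor$, run $\mathrm{Shrink}(\theta_0/2^j,4)$. As in the proof of Theorem 1 with $L=2$, each expected load after round $j$ is at most $160\theta_0/2^j$, and each round has expected cost $O(\nu_k)$. There are $O(\Lambda)$ rounds.

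*Step 4.* By (4), at most $320k\nu_k$ targets remain in expectation. Cut all edges of $H$ incident to their endpoints. By (6), the expected cost is $O(\Lambda\nu_k)$.

All targets are now oriented, and the total expected cost is $O(\Lambda\nu_k)$. Step 1 ends after $O(1)$ trials in expectation, and all other computations take polynomial time.

**Lower bound.** We have $\Lambda=O(\max\{1,\log(n/k)\})$ if $k\le\sqrt n$, and $\log\log n\le1+\log\log k$ otherwise. Every ratio is at least $1$. It thus suffices to prove the bound $\Omega(\log(n/k))$ for large $n/k$ and the bound $\Omega(\log\log k)$ for large $k$. In both instances all edges are targets, and isolated vertices bring the total to $n$.

For the first bound, take $k$ disjoint paths on $\lfloor n/k\rfloor$ vertices each, with independent uniform sources. One intervention on the $k$ sources orients everything. An intervention cuts at most $2k$ edges, so it has at most $4^k$ outcomes. There are $\lfloor n/k\rfloor^k$ equally likely orientations. The entropy bound for decision trees gives an expected cost of at least $\frac12\log\lfloor n/k\rfloor$.

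The second bound is that of [HLV14], applied on $k$ vertices. We give a short proof. Let $s=2^h$ be the largest power of two that is at most $\frac14\log k$. Take $\lfloor k/s\rfloor$ disjoint cliques of size $s$, ordered uniformly and independently. One intervention on every second vertex of each clique orients everything, so $\nu_k=1$.

Call a clique *alive at time $i$* if, for every $j\le i$, the $j$-th intervention does not split its first $s/2^j$ vertices. At time $i$, reveal everything except the internal order of the first $s/2^i$ vertices of each alive clique. The revealed data determines all outcomes so far, and the hidden orders remain uniform and independent.

At least half of each hidden set is on one side of the next intervention. So each alive clique stays alive with conditional probability at least $2^{-s/2^i}$, independently of the others. The product of these bounds over all $i$ is at least $2^{-2s}\ge k^{-1/2}$. Hence, for large $k$, some clique is alive at time $h-1$ with probability at least
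$$1-(1-k^{-1/2})^{\lfloor k/s\rfloor}\ge\tfrac12 .$$
The first two vertices of such a clique form an edge whose interval has not been split. The expected cost is therefore at least $h/2=\Omega(\log\log k)$. ∎

### A.3 Proof of Corollary 4

The arcs of $\mathcal E(G^*)$ order the components of $G$ acyclically. Take an earliest component that meets $Y$, and let $Y'$ be a component of $G[Y]$ inside it. The true orientation of $G[Y']$ is moral, so it has a unique source $s$. This vertex has no parent in $Y$. If $|Y'|=1$, we are done.

Otherwise, form an auxiliary instance by attaching a new leaf $x'$ to every vertex $x$ of $G[Y']$, oriented as $x\to x'$. Let the new edges be the targets. All their intervals contain $s$, so $\nu_1=1$. Run Algorithm 2 on this instance with $k=1$ and $r=\lfloor\log|Y'|\rfloor$. Whenever it requests $x$ or $x'$, intervene on $x$ in $G^*$. This supplies the requested outcome.

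The interval of $s\to s'$ is $\{s,s'\}$, so at some point we intervene on $s$ and see that it has no parent in $Y$. By Theorem 1, the expected number of interventions is $O(\log|Y|)$. ∎
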